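\documentclass[mlabstract]{jmlr}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Sharp Threshold for Nested ETF Targets]{A Sharp Threshold for Nesting
Approximate ETF Targets, and Optimal Expansion Rules Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual learners based on Neural Collapse assign their $K$ classes to the
vertices of a Simplex Equiangular Tight Frame (ETF), whose pairwise cosine
$-1/(K-1)$ is optimal. Sezer (2026) showed that these frames are not nested:
each expansion moves all old vertices but at most one. We determine how much of
this obstruction remains when the cosines need only be at most $-\kappa/(K-1)$,
for a fixed $\kappa<1$. An unbounded stream of classes can be served without
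moving any vertex if and only if $\kappa\le1/4$. For every $\kappa$ and every
task schedule, a simple online rule makes exactly the minimum number of moves
through each task, even against rules that know the future. For $\kappa>1/4$
and tasks of bounded size, this minimum is $\rho(\kappa)K+O(\log K)$, with
$\rho$ explicit. For example, one move per new class sustains $\kappa=0.8065\ldots$
and no more. When all vertices may move, we find the optimal size of their
shift per added class. It is $\eta(\kappa)K^{-3/2}$, again with an explicit
sharp constant, against at least $1/K$ for exact ETFs. Equal angles are costly
under both measures. They asymptotically at least triple the number of moves as
$\kappa\to1$, and they attain the optimal shift only when $\kappa\ge2/3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Neural Collapse} \citep{papyan2020} suggests the Simplex ETF as a target
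geometry for classification. In continual learning the number of classes grows,
and the ETF depends on that number. One response is to pre-allocate an ETF for
$N$ classes \citep{pernici2020,yang2023}. This requires knowing $N$, and at $K$
classes it delivers only a fraction $(K-1)/(N-1)$ of the optimal negative
cosine. Another is ProNC \citep{wang2026}, which uses the exact ETF at each task
and counters the resulting target shift by distillation.
\textbf{Non-nestedness} \citep{sezer2026} shows that some shift is unavoidable:
Simplex ETFs of consecutive sizes have at most one vertex in common. Whatever
was fitted to the other old targets becomes stale.

That proof uses only that $-1/(K-1)\ne-1/K$. It leaves open whether a frame that
is nearly as well separated could stay fixed and, if not, how many of its
vertices must move and how far. We answer these questions with matching
constructions and lower bounds. \S\ref{sec:opt} gives an exactly optimal
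expansion rule, with the non-nestedness proposition as its endpoint.
\S\ref{sec:count} computes the cost of that rule and locates the threshold
$1/4$, which is Hardy's constant. \S\ref{sec:shift} solves the corresponding
problem for the size of the shift. Online packing with relocations has been
studied on an interval \citep{friedman2015}, but we know of no earlier sharp
trade-off for growing simplices (see Appendix~\ref{app:related}).

\section{Preliminaries}
\label{sec:prelim}

A \emph{task schedule} is a set $\cK=\{K_1<K_2<\cdots\}$ of cumulative class
counts, with $K_1\ge2$. We put $K_0=0$. The \emph{unit schedule} is
$\{2,3,4,\ldots\}$. An \emph{expansion rule} specifies, for each $K\in\cK$, a
frame $A_K=(a^K_1,\ldots,a^K_K)$ of unit vectors in a common real inner-product
space. It \emph{keeps ratio} $\kappa>0$ if
\begin{equation}
\label{eq:ratio}
  \ip{a^K_i}{a^K_j}\le-\frac{\kappa}{K-1}
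  \qquad\text{for all }K\in\cK\text{ and }i\ne j.
\end{equation}
Expanding $\|\sum_i a_i^K\|^2\ge0$ gives $\kappa\le1$, with equality only for
Simplex ETFs \citep{rankin1955}. Thus $\kappa$ interpolates between one-hot
targets ($\kappa=0$) and ETF targets ($\kappa=1$). A rule is \emph{equiangular}
if, within each $A_K$, all pairwise inner products are equal.

A \emph{move} is a change of one old class's vertex from one task to the next.
We write $M_K$ for the total number of moves up to and including class count
$K$. In an analytic head, each move invalidates one class's term in the stored
feature--target correlation. Our lower bounds hold in any dimension. Our
constructions place $A_K$ in the first $K$ coordinates and do not need the final
class count.

\section{The optimal expansion theorem}
\label{sec:opt}

The \emph{stamp} of a vertex is the class count at which it was created or last
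moved. Two vertices with stamps $\tau\le\tau'$ are still where they were at
class count $\tau'$. Their cosine is therefore at most $-\kappa/(\tau'-1)$,
which may be more separation than is now required. These inherited constraints
turn out to be the only obstruction. For $\mu>0$ define
\begin{equation}
\label{eq:F}
  F_\mu(D)=\frac{D-\mu^2}{1+2\mu+D}=D-\frac{(D+\mu)^2}{1+2\mu+D}.
\end{equation}
Call stamps $\tau_1\le\cdots\le\tau_K$ \emph{admissible} if the recursion
$D_1=1$, $D_j=F_{\kappa/(\tau_j-1)}(D_{j-1})$ stays nonnegative through $j=K$.

The rule \texttt{oldest\_first} keeps the classes in a queue ordered by stamp.
At class count $K$ it does the following.
\begin{enumerate}
\item It appends the new classes with stamp $K$.
\item While the stamps are inadmissible, it \emph{restamps} the front class:
the class goes to the back with stamp $K$.
\item It places the vertices of stamp $K$ in queue order, each at inner product
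$-\kappa/(K-1)$ with all vertices ahead of it, by the closed
formula~\eqref{eq:append} below. All other vertices stay fixed.
\end{enumerate}

\begin{theorem}[Exact optimality]
\label{thm:opt}
For every task schedule and every $\kappa\in(0,1]$, \texttt{oldest\_first} is
well defined and keeps ratio $\kappa$. Let $M^\star_K$ be its number of moves.
Then, for each $K\in\cK$, every rule satisfying \eqref{eq:ratio} up to class
count $K$ has $M_K\ge M^\star_K$.
\end{theorem}

The competing rule may know the schedule and be designed to stop at
$K$.\footnote{Appendix~\ref{app:proofs} contains all proofs.} At $\kappa=1$ the
stamps are admissible exactly when at most one of them is old. This recovers
Sezer's proposition together with its tightness.

\section{The nesting threshold and the number of moves}
\label{sec:count}

Define $\rho(\kappa)$ on $(1/4,1)$ parametrically by
\begin{equation}
\label{eq:curve}
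  \kappa=\frac{1-e^{-4\theta\tan\theta}}{4\sin^2\theta},\qquad
  \rho=\frac{1}{e^{4\theta\tan\theta}-1},\qquad 0<\theta<\frac\pi2 .
\end{equation}
This is an increasing bijection onto $(0,\infty)$ (Lemma~\ref{lem:curve}), with
\begin{equation}
\label{eq:ends}
  \rho(\kappa)\sim\exp\Bigl(4-\frac{\pi}{\sqrt{\kappa-1/4}}\Bigr)
  \quad(\kappa\downarrow\tfrac14),\qquad
  \rho(\kappa)\sim\frac1{3(1-\kappa)}\quad(\kappa\uparrow1).
\end{equation}

\begin{theorem}[The cost of separation]
\label{thm:count}
\emph{(i)} If $\kappa\le1/4$, then $M^\star_K=0$ for every schedule and every
$K$.\\
\emph{(ii)} If $1/4<\kappa<1$ and every task has at most $b$ classes, then
\[
  M^\star_K=\rho(\kappa)\,K+O_{\kappa,b}(\log K).
\]
\emph{(iii)} If $\rho(\kappa)$ is an integer, then on the unit schedule some
online rule keeps ratio $\kappa$ with at most $\rho(\kappa)$ moves at each step.
\end{theorem}

Part (i) gives a single infinite sequence of targets in which every prefix has
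a quarter of the ETF's negative cosine. None of these targets ever goes stale.
Part (ii) extends non-nestedness from $\kappa=1$ to all $\kappa>1/4$, and shows
that even $o(K)$ moves do not suffice there. Since $b$ is arbitrary, a large
first task does not help. Parts (ii) and (iii) together give the exact best
ratio for each integer budget of moves per class (Table~\ref{tab:values}).
Saving up the budget and spending it in bursts cannot raise that ratio.

\citet{sezer2026} also proves that equal norms and equal angles make a
target-linear head, read out by correlation, agree with the one-hot head.
Keeping that structure takes extra moves.

\begin{proposition}[Equal angles force moves at every ratio]
\label{prop:equi}
On the unit schedule, every equiangular rule that keeps ratio $\kappa\in(0,1)$
has $M_K\ge\frac{\kappa}{1-\kappa}K-O_\kappa(\log K)$.
\end{proposition}

By \eqref{eq:ends}, this rate is asymptotically three times the optimum as
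$\kappa\to1$.

\begin{table}[h]
\centering
\caption{Rounded values of the formulas in Theorems~\ref{thm:count}
and~\ref{thm:shift} and Proposition~\ref{prop:equi}.}
\label{tab:values}
\footnotesize
\begin{tabular}{lcccccc}
\toprule
moves per class $\rho$ & $0$ & $0.01$ & $0.1$ & $1$ & $2$ & $10$\\
\midrule
best ratio $\kappa$ & $0.250$ & $0.400$ & $0.541$ & $0.807$ & $0.878$ & $0.969$\\
equiangular lower bound $\kappa/(1-\kappa)$ & $0.33$ & $0.67$ & $1.18$ & $4.17$ & $7.22$ & $31.3$\\
optimal shift constant $\eta(\kappa)$ & $0$ & $0.17$ & $0.37$ & $0.92$ & $1.26$ & $2.75$\\
\bottomrule
\end{tabular}
\end{table}

\section{The size of the shift}
\label{sec:shift}

A gradient-trained learner may tolerate many moves if all of them are small. On
the unit schedule, define the \emph{shift}
$s_K=\max_{i\le K}\|a_i^{K+1}-a_i^K\|$. Exact ETFs have $s_K\ge1/K$, because the
centroid of the old vertices travels from $0$ to $-a^{K+1}_{K+1}/K$. Hence
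$\sum_Ks_K$ diverges for them. For $1/4<\kappa<1$ put
\[
  g(\gamma)=\frac{\kappa-\gamma(1-\gamma)}{2\sqrt{\gamma-\kappa}},\qquad
  \gamma^\star=\min\Bigl\{1,\ \frac{1+4\kappa+\sqrt{1-4\kappa+16\kappa^2}}6\Bigr\},
  \qquad \eta(\kappa)=g(\gamma^\star)>0 .
\]

\begin{theorem}[Optimal shift]
\label{thm:shift}
Let $1/4<\kappa<1$, and use the unit schedule.\\
\emph{(i)} Some online rule keeps ratio $\kappa$ with
$s_K=\eta(\kappa)K^{-3/2}+O_\kappa(K^{-5/2})$.\\
\emph{(ii)} Every rule that keeps ratio $\kappa$ satisfies, for all $N$,
\[
  \sum_{K=2}^{N-1}\sqrt K\,s_K\ \ge\ \eta(\kappa)\log N-O_\kappa(1).
\]
In particular, $\limsup_K K^{3/2}s_K\ge\eta(\kappa)$.\\
\emph{(iii)} Among equiangular rules, (i) and (ii) hold with $\eta(\kappa)$
replaced by $\kappa/(2\sqrt{1-\kappa})$. This equals $\eta(\kappa)$ if and only
if $\kappa\ge2/3$.
\end{theorem}

So any fixed slack makes the shifts summable. Under the rule in (i), the entire
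future path of a vertex after class count $K$ has length
$(2\eta(\kappa)+o(1))/\sqrt K$.

\section{Conclusion}

The conflict between separating targets and keeping them fixed begins at exactly
one quarter of the ETF's negative cosine. Beyond that point it costs
$\rho(\kappa)$ moves per class, or a shift of $\eta(\kappa)K^{-3/2}$ per step.
Online rules attain both costs, and neither extra dimensions nor knowledge of
the future reduces them.

\appendix

\section{Related work}
\label{app:related}

\textbf{Expanding ETF targets.} The closest result is the non-nestedness
proposition of \citet{sezer2026}, which is the case $\kappa=1$ of
Theorem~\ref{thm:opt}. ProNC \citep{wang2026} also works at $\kappa=1$. It limits
the shift by extending a fixed orthonormal basis. Pre-allocation
\citep{pernici2020,yang2023} makes no moves, but its guaranteed ratio tends to
zero as the reserved class count grows. Simplex targets are also used for
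backward-compatible retrieval \citep{ricci2026}. The construction for
Theorem~\ref{thm:shift}(i) generalizes the familiar recursion that builds a
regular simplex by shrinking and translating the previous one
\citep[see][]{kasarla2022}.

\textbf{Online packing.} \citet{debruijn1949} found the best spacing of an
append-only sequence on a circle. \citet{chen2017} solve the problem on a
segment and give constant-factor bounds in polytopes. \citet{friedman2015} find
the optimal fairness for dividing one resource when each arrival may disturb a
bounded number of earlier shares. That is a one-dimensional counterpart of our
question. Constant-factor guarantees on distance do not address
\eqref{eq:ratio}, since one-hot targets already have $1-O(1/K)$ times the
optimal distance.

\textbf{Hardy's inequality.} The number $1/4$ comes from the inequality of
\citet{hardy1920}. The Hilbert $L$-matrix $(1/(\max(i,j)+\nu))_{i,j\ge0}$ has
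norm $4$ for $\nu\ge1/2$ \citep{bouthat2021}, and \citet{stampach2021}
determines its spectrum. The Gram matrix of our append-only sequence is the
identity minus one quarter of a zero-diagonal variant of that matrix. So the
zero-move threshold, taken alone, is close to known operator theory. Sharp
constants are also known for finite versions of Hardy's inequality
\citep{dimitrov2020,dimitrov2024}. On an interval they solve an equation of the
same classical Sturm--Liouville type as \eqref{eq:curve}. Our contribution is
the optimization over all ways of moving vertices and the two resulting curves.

\textbf{Tools.} Lemma~\ref{lem:step}(a) is the line-search step of
\citet{gilbert1966}. The fact that admissibility at each task suffices is an
instance of chordal positive semidefinite completion \citep{grone1984}. We prove
the forms we need directly.

\section{Limitations}
\label{app:limits}

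The results concern target geometry, and we make no claim about test accuracy.
The constructions need dimension $K$, so they do not cover compressed frames.
The two costs are minimized by different rules, and we do not determine their
joint trade-off. Theorem~\ref{thm:shift} measures the largest shift at each
step, not the net displacement over many steps. Error terms are not uniform as
$\kappa$ approaches $1/4$ or $1$. For a given finite schedule,
Theorem~\ref{thm:opt} supplies the exact number of moves.

\section{Proofs}
\label{app:proofs}

For a finite family $V=(v_i)$ of unit vectors, let $\delta(V)$ be the distance
from the origin to its convex hull. Say that $V$ has \emph{level} $D$ if some
$p$ in its convex hull satisfies $\ip p{v_i}=D$ for all $i$. In that case
$\|p\|^2=D$, and $\delta(V)^2=D$ by Cauchy--Schwarz. The map $F_\mu$ is
increasing on $[0,\infty)$, with derivative $(1+\mu)^2/(1+2\mu+D)^2$. We write
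$h(z)=z(1-z)\le1/4$.

\subsection{Two geometric lemmas}

\begin{lemma}[Adding a vertex]
\label{lem:step}
Let $\mu>0$.\\
\emph{(a)} If $v$ is a unit vector with $\ip v{v_i}\le-\mu$ for all $i$, then
$\delta(V,v)^2\le F_\mu(\delta(V)^2)$.\\
\emph{(b)} Suppose $V$ has level $D\ge\mu^2$, witnessed by $p$. Let $e$ be a
unit vector orthogonal to $V$. Then
\begin{equation}
\label{eq:append}
  v=-\frac\mu D\,p+\sqrt{1-\frac{\mu^2}D}\;e
\end{equation}
is a unit vector with $\ip v{v_i}=-\mu$ for all $i$, and $(V,v)$ has level
$F_\mu(D)$.
\end{lemma}

\begin{proof}
In (a), let $p$ be the point of the hull nearest the origin, and let
$D=\|p\|^2$. In both parts put $t=(D+\mu)/(1+2\mu+D)\in(0,1)$ and
$p'=(1-t)p+tv$.

For (a), we have $\ip pv\le-\mu$, so
\[
  \|p'\|^2\le D-2t(D+\mu)+t^2(1+2\mu+D)=F_\mu(D).
\]
For (b), the norm and inner products of $v$ follow from $\|p\|^2=D$. Moreover
$\ip{p'}{v_i}=(1-t)D-t\mu$ and $\ip{p'}v=t-(1-t)\mu$. Both equal $F_\mu(D)$.
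\end{proof}

Call positive numbers $(\mu_2,\ldots,\mu_K)$ \emph{feasible} if there are unit
vectors with $\ip{v_i}{v_j}\le-\mu_j$ for all $1\le i<j\le K$. Decreasing any
$\mu_j$ preserves feasibility.

\begin{lemma}[Feasibility]
\label{lem:feas}
The sequence $(\mu_2,\ldots,\mu_K)$ is feasible if and only if the recursion
$D_1=1$, $D_j=F_{\mu_j}(D_{j-1})$ stays nonnegative. In that case, any unit
vectors $v_1,\ldots,v_\ell\in\R^K$ with $\ip{v_i}{v_j}=-\mu_j$ for $i<j\le\ell$
extend to $K$ unit vectors in $\R^K$ satisfying these equalities for all
$i<j\le K$.
\end{lemma}

\begin{proof}
If the sequence is feasible, Lemma~\ref{lem:step}(a) and monotonicity give
$0\le\delta(v_1,\ldots,v_j)^2\le D_j$ by induction.

Conversely, suppose all $D_j\ge0$, so that $D_{j-1}\ge\mu_j^2$. We may assume
$\ell\ge1$. A single unit vector has level $1$. The computation of $p'$ in
Lemma~\ref{lem:step}(b) uses only that $v$ is a unit vector with
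$\ip v{v_i}=-\mu$. Hence $(v_1,\ldots,v_\ell)$ has level $D_\ell$. Now append the
remaining vectors by \eqref{eq:append}. Fewer than $K$ vectors are present
before each step, so a suitable $e\in\R^K$ exists.
\end{proof}

Thus sorted stamps are admissible exactly when $(\kappa/(\tau_j-1))_{j=2}^K$ is
feasible. In particular, increasing sorted stamps coordinatewise preserves
admissibility.

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
\emph{Step 1 (arbitrary rules).} Take any rule that keeps ratio $\kappa$, and
sort the vertices of $A_K$ by stamp. For $i<j$, vertices $i$ and $j$ both
occupied their present positions at class count $\tau_j$. Their inner product is
therefore at most $-\kappa/(\tau_j-1)$, so the stamps are admissible. Let
$P(K)=K+M_K$ count creations and moves, with $P(0)=0$. For $k\in\cK\cup\{0\}$
with $k\le K$,
\begin{equation}
\label{eq:recent}
  \#\{j:\tau_j>k\}\le\min\{K,\ P(K)-P(k)\}.
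\end{equation}

\emph{Step 2 (queue rules).} A \emph{queue rule} acts like
\texttt{oldest\_first}, except that it may perform any number of restamps at a
task, provided the resulting stamps are admissible. It maintains the invariant
\[
  \ip{v_i}{v_j}=-\frac\kappa{\tau_j-1}\qquad\text{for $i<j$ in queue order.}
\]
Indeed, the vertices that keep old stamps form a prefix of the queue and keep
their relative order. Lemma~\ref{lem:feas} then places the others. Since
$\tau_j\le K$, the invariant implies \eqref{eq:ratio}.

For a queue rule we charge every restamp as a move, which can only overcount.
Its stamps are always those of the $K$ most recent creations and restamps. So,
with this charging, \eqref{eq:recent} is an \emph{equality} for queue rules.

The loop of \texttt{oldest\_first} terminates, because the Simplex ETF shows
that the stamps $(K,\ldots,K)$ are admissible. Hence \texttt{oldest\_first} is a
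queue rule.

\emph{Step 3 (comparison).} Let $R_K$ be the total number of restamps made by
\texttt{oldest\_first}, and let $M_K$ and $P$ belong to a competitor. We show
$R_K\le M_K$ by induction. At the first task, $R_{K_1}=0$.

Let $K=K_t$ with $t\ge2$, and suppose the claim holds at earlier tasks. Consider
performing exactly $M_K-R_{K_{t-1}}\ge0$ restamps at this task. For every earlier
$k\in\cK$, the number of queue stamps above $k$ would then be
\[
  \min\{K,\ P(K)-k-R_k\}\ \ge\ \min\{K,\ P(K)-P(k)\}.
\]
By \eqref{eq:recent}, the sorted queue stamps would dominate those of the
competitor coordinatewise. They would therefore be admissible. So the loop stops
no later than this, and $M_K^\star\le R_K\le M_K$.
\end{proof}

\subsection{Two analytic lemmas}

For $\lambda>1/4$, write $\lambda=1/(4\sin^2\theta)$ with $0<\theta<\pi/2$, and
put $\omega=\sqrt{\lambda-1/4}=\frac12\cot\theta$. Define
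\[
  L(\lambda)=\int_0^1\frac{dz}{\lambda-h(z)}
  =\frac2\omega\arctan\frac1{2\omega}=4\theta\tan\theta .
\]
Then \eqref{eq:curve} reads $\kappa=\lambda(1-e^{-L})$ and $\rho=1/(e^L-1)$.
Equivalently,
\begin{equation}
\label{eq:curve2}
  \lambda=\kappa(1+\rho),\qquad L(\lambda)=\log(1+1/\rho).
\end{equation}
For real $m\ge0$ and an integer $n\ge1$, the \emph{window} $(\lambda,m,n)$ is the
sequence $\bigl(\frac\lambda{m+1},\ldots,\frac\lambda{m+n}\bigr)$.

\begin{lemma}[Windows]
\label{lem:window}
\emph{(a)} Every window $(1/4,0,n)$ is feasible.\\
\emph{(b)} If $\lambda>1/4$, $m>0$ and $\log(1+n/m)\le L(\lambda)$, then
$(\lambda,m,n)$ is feasible.\\
\emph{(c)} If $m\ge1$ and $(\lambda,m,n)$ is feasible, then
$\log(1+n/m)\le L(\lambda)+O(1/m)$. The constant is uniform in $n$, and in
$\lambda$ on compact subsets of $(1/4,\infty)$.
\end{lemma}

\begin{proof}
\emph{Change of variable.} Index the recursion of Lemma~\ref{lem:feas} by
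$k=m,m+1,\ldots,m+n$. Thus $\Delta_m=1$ and $\Delta_{k+1}=F_\mu(\Delta_k)$, with
$\mu=\lambda/(k+1)$. Put
\[
  z_k=\frac{(k+\lambda)\Delta_k}{k\Delta_k+\lambda},\qquad\text{so that }z_m=1.
\]
Suppose $\Delta_k\ge0$. Then $\Delta_k\le1$ by \eqref{eq:F}, so $z_k\in[0,1]$.
The identity $F_\mu(D)+\mu=(1+\mu)(D+\mu)/(1+2\mu+D)$ gives
\[
  z_{k+1}=\frac{\Delta_k-\mu^2}{\Delta_k+\mu}
         =\frac{(1+\mu)\Delta_k}{\Delta_k+\mu}-\mu .
\]
In particular, $z_{k+1}$ has the sign of $\Delta_{k+1}$. Substituting
$\Delta_k=\lambda z_k/(k+\lambda-kz_k)$ yields $z_{k+1}=T_k(z_k)$, where
\begin{equation}
\label{eq:T}
  T_k(z)=\frac{(k+1+\lambda)z}{k+\lambda+z}-\frac\lambda{k+1}
        =z+\frac{h(z)}{k+\lambda+z}-\frac\lambda{k+1}.
\end{equation}
Each $T_k$ is increasing on $[0,1]$. The window is feasible exactly when the
$z_k$ stay nonnegative.

\emph{(a)} For $\lambda=1/4$ we have
$T_k(\frac12)=\frac12+\frac1{4k+3}-\frac1{4k+4}>\frac12$. Hence $z_k\ge\frac12$
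for all $k$.

\emph{(b)} Let $H(z)=\int_z^1dy/(\lambda-h(y))$. Define $Z(x)\in[0,1]$ for
$m\le x\le me^{L(\lambda)}$ by $H(Z(x))=\log(x/m)$. This range contains
$[m,m+n]$, and we have $Z(m)=1$ and $xZ'=-(\lambda-h(Z))$. It suffices to show
$Z(k+1)\le T_k(Z(k))$, since induction then gives $z_k\ge Z(k)\ge0$.

Fix $k$, and put $z=Z(k)$ and $q=\lambda-h(z)>0$. For $u\in[0,1]$ let
$E(u)=z-Z(k+u)$. Then
\[
  (k+u)E'=q+(1-2z)E+E^2 .
\]
Compare this with $E_0(u)=qu/(k+zu)$. Since $k(k+u)\le(k+zu)(k+(1-z)u)$,
\[
  (k+u)E_0'=\frac{qk(k+u)}{(k+zu)^2}\le\frac{q\,(k+(1-z)u)}{k+zu}=q+(1-2z)E_0 .
\]
So $(k+u)^{2z-1}(E-E_0)$ is nondecreasing. It vanishes at $u=0$, and therefore
$E(1)\ge q/(k+z)$. By \eqref{eq:T},
\begin{align*}
  T_k(z)-Z(k+1)
  &\ge\frac{\lambda-h(z)}{k+z}+\frac{h(z)}{k+\lambda+z}-\frac\lambda{k+1}\\
  &=\frac{\lambda(1-z)\bigl(k(1-z)+\lambda\bigr)}{(k+z)(k+1)(k+\lambda+z)}\ \ge\ 0 .
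\end{align*}

\emph{(c)} All $z_k$ lie in $[0,1]$, and \eqref{eq:T} gives
$z_k-z_{k+1}=(\lambda-h(z_k))/k+O(k^{-2})$. The first two derivatives of $H$ are
bounded on $[0,1]$, uniformly for the stated $\lambda$. Taylor's formula gives
$H(z_{k+1})-H(z_k)=1/k+O(k^{-2})$. Summing over $k=m,\ldots,m+n-1$,
\[
  \log(1+n/m)\le\sum_k\frac1k=H(z_{m+n})+O(1/m)\le L(\lambda)+O(1/m).
\]
\end{proof}

\begin{lemma}[The curve]
\label{lem:curve}
Equation~\eqref{eq:curve} defines an increasing bijection
$\rho:(1/4,1)\to(0,\infty)$ that satisfies \eqref{eq:ends}. For fixed $\kappa$,
the function
\[
  \Psi(r)=L(\kappa(1+r))-\log(1+1/r)
\]
vanishes at $r=\rho(\kappa)$ and has positive derivative there.
\end{lemma}

\begin{proof}
We first show that $J:=e^L-1+\lambda L'(\lambda)$ is positive. Let
$y=\tan\theta$. The inequality $\sin2\theta\le2\theta$ says that
$y\le\theta(1+y^2)$. Since $d\lambda/d\theta=-2\lambda/y$,
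\[
  -\lambda L'(\lambda)=2y^2+2\theta y(1+y^2)\le4\theta y(1+y^2)=L+Ly^2 .
\]
If $y\le1$, then $y^2\le2\theta y=L/2$. If $y\ge1$, then $L\ge\pi y$, so
$y^2\le L^2/6$. In both cases $L+Ly^2<e^L-1$, which proves $J>0$.

Now $d\kappa/d\lambda=e^{-L}J>0$. Also $\rho$ increases with $\lambda$ from $0$
to $\infty$, because $L$ decreases from $\infty$ to $0$. By \eqref{eq:curve2},
$\Psi(\rho)=0$ and
\[
  \Psi'(\rho)=\kappa L'(\lambda)+\frac1{\rho(1+\rho)}=\frac J{1+\rho}>0 .
\]
As $\omega\to0$, we have $L=\pi/\omega-4+O(\omega^2)$,
$\kappa-1/4=\omega^2-\lambda e^{-L}$ and $\rho\sim e^{-L}$. As $\theta\to0$, we
have $\kappa=1-\frac43\theta^2+O(\theta^4)$ and $\rho\sim1/(4\theta^2)$. These
expansions give the range of $\kappa$ and \eqref{eq:ends}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
\emph{(i)} With no restamps, $\tau_j\ge j$. Hence
$\kappa/(\tau_j-1)\le1/(4(j-1))$, and the stamps are admissible by
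Lemma~\ref{lem:window}(a).

\emph{(iii)} In any queue rule, at most $K-j$ stamps exceed $\tau_j$. Equality
in \eqref{eq:recent} therefore gives
\begin{equation}
\label{eq:queue}
  P(K)-P(\tau_j)\le K-j .
\end{equation}
Perform exactly $\rho=\rho(\kappa)$ restamps at every $K\ge3$. The left side of
\eqref{eq:queue} is then $(1+\rho)(K-\tau_j)$, so
\[
  \tau_j-1\ge\frac{\rho(K-1)+j-1}{1+\rho}.
\]
Thus $(\kappa/(\tau_j-1))_{j=2}^K$ is entrywise at most the window
$(\kappa(1+\rho),\,\rho(K-1),\,K-1)$. That window is feasible by
\eqref{eq:curve2} and Lemma~\ref{lem:window}(b).

\emph{(ii), upper bound.} Let $C>0$ be a constant to be chosen, and put
$Q(K)=\lceil\rho K+C\log K\rceil$. At each task $t\ge2$, perform
$Q(K_t)-Q(K_{t-1})$ restamps. If $K_t$ is below a constant $K_\ast$, also to be
chosen, perform $K_t$ further restamps. These make all stamps current, and hence
admissible. The total number of restamps is $\rho K+C\log K+O(1)$.

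Now let $K\ge K_\ast$ and $r=\rho+C/K$. Since $\log(K/k)\ge(K-k)/K$, we have
$P(K)-P(k)\ge(1+r)(K-k)-1$ for all $k\le K$ in $\cK$. By \eqref{eq:queue},
\[
  \tau_j-1\ge\frac{m+j-1}{1+r},\qquad m=rK-(1+r).
\]
So it suffices that the window $(\kappa(1+r),m,K-1)$ be feasible. For large $K$
we have $r\in[\rho,2\rho]$ and $m>0$, and
\[
  \log\bigl(1+(K-1)/m\bigr)\le\log(1+1/r)+B/K,
\]
where $B$ depends only on $\kappa$. By Lemma~\ref{lem:window}(b), it is enough
that $\Psi(r)\ge B/K$. Lemma~\ref{lem:curve} gives
$K\Psi(r)\to C\,\Psi'(\rho)$. Choose $C>B/\Psi'(\rho)$, and then choose $K_\ast$
large. This defines a queue rule, and Theorem~\ref{thm:opt} bounds $M_K^\star$
by its number of moves.

\emph{(ii), lower bound.} Take any rule that keeps ratio $\kappa$, for example
\texttt{oldest\_first}. For $C>0$ put $G(K)=M_K-\rho K+C\log K$. We show that
$G$ is bounded below on $\cK$ when $C$ is large enough.

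Call $K\in\cK$ a \emph{record} if $G(K)\le0$ and $G(K)\le G(k)$ for all earlier
$k\in\cK$. Suppose $K\ge\max\{3,2C/\rho\}$ is a record, and put
$r=\rho-C/K\in[\rho/2,\rho]$. Then
\[
  P(K)-P(k)\le(1+r)(K-k)\qquad\text{for all }k\le K\text{ in }\cK\cup\{0\}.
\]
For $k\in\cK$ this follows from $\log(K/k)\ge(K-k)/K$. For $k=0$ it follows from
$G(K)\le0$ and $\log K\ge1$.

Apply this with $k$ the predecessor of $\tau_j$ in $\cK\cup\{0\}$, so that
$\tau_j\le k+b$. At least $K-j+1$ stamps exceed $k$. Hence \eqref{eq:recent}
gives $K-j+1\le(1+r)(K-k)$, and so
\[
  \tau_j-1\le\frac{m+j-1}{1+r},\qquad m=rK+b(1+r).
\]
The stamps are admissible, so the window $(\kappa(1+r),m,K-1)$ is feasible. We
have $\log(1+(K-1)/m)=\log(1+1/r)+O(1/K)$, uniformly for $r\in[\rho/2,\rho]$.
Lemma~\ref{lem:window}(c) therefore gives $\Psi(r)\ge-B'/K$, where $B'$ depends
only on $\kappa$ and $b$.

On the other hand, $K\Psi(\rho-C/K)\to-C\,\Psi'(\rho)$. Fix $C>B'/\Psi'(\rho)$.
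Then every record is below a constant $K'=K'(\kappa,b)$. A negative minimum of
$G$ over an initial segment of $\cK$ is attained at a record. Hence
$G\ge-\rho K'$ on all of $\cK$, that is, $M_K\ge\rho K-C\log K-\rho K'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equi}}

\begin{proof}
Let $-\nu_k$ be the common inner product in $A_k$, so that
$\kappa/(k-1)\le\nu_k\le1/(k-1)$. Split $\{2,\ldots,K\}$ into maximal runs on
which $\nu_k$ is constant. Let their first elements be $k_1>\cdots>k_n=2$, and
put $k_0=K+1$. When $\nu$ changes, no two old vertices can both stay fixed. So
at least $k_\ell-2$ moves occur at class count $k_\ell$.

The run starting at $k_\ell$ ends at $k_{\ell-1}-1$. Hence
$\kappa/(k_\ell-1)\le1/(k_{\ell-1}-2)$, which gives
$k_\ell\ge\kappa k_{\ell-1}-1$. By induction,
$k_\ell\ge\kappa^\ell K-1/(1-\kappa)$. In particular, $\kappa^nK=O_\kappa(1)$.
Let $n'=\min\{n,\lceil\log K/\log(1/\kappa)\rceil\}$, so that
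$\kappa^{n'}K=O_\kappa(1)$ as well. Then
\[
  M_K\ge\sum_{\ell=1}^{n'}\Bigl(\kappa^\ell K-2-\frac1{1-\kappa}\Bigr)
  =\frac\kappa{1-\kappa}K-O_\kappa(\log K).
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}

\begin{proof}
All implied constants depend only on $\kappa$.

\emph{Step 0 (the minimum of $g$).} For $\gamma>\kappa$, the derivative
$g'(\gamma)$ has the sign of $3\gamma^2-(1+4\kappa)\gamma+\kappa$. This quadratic
equals $-\kappa^2$ at $\gamma=\kappa$, so only its larger root exceeds $\kappa$.
It equals $2-3\kappa$ at $\gamma=1$. Hence $\gamma^\star$ is the unique minimizer
of $g$ on $(\kappa,1]$, and $\gamma^\star=1$ exactly when $\kappa\ge2/3$. Note
that $g(1)=\kappa/(2\sqrt{1-\kappa})$.

\emph{Step 1 (construction).} Fix $\gamma\in\{\gamma^\star,1\}$. We build frames
$A_K$ in $\R^K$ that satisfy \eqref{eq:ratio} and have level
\[
  D_K=\frac{\gamma-\kappa}{K-1+\gamma}.
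\]
For $K=2$, take two unit vectors with inner product $2D_2-1$. Their midpoint
witnesses the level, and
$2D_2-1+\kappa=(\gamma-1)(1+\kappa)/(1+\gamma)\le0$.

Given $A_K$ with witness $p$, put $D=D_K$ and $u=p/\sqrt D$. Write
$a_i=\sqrt D\,u+w_i$ with $w_i\perp u$. Replace $a_i$ by the unit vector
\[
  a_i'=\sqrt{D'}\,u+\sqrt{\frac{1-D'}{1-D}}\;w_i,\qquad
  D'=\frac{\gamma-\kappa}K+\frac{\kappa\gamma}{K^2}\in(0,1).
\]
The convex combination that gave $p$ now gives $\sqrt{D'}u$, so the new family
has level $D'$. We have $1-D'=(1+\kappa/K)(1-\gamma/K)$ and
$1-D=(K-1+\kappa)/(K-1+\gamma)$. For $i\ne j$ it follows that
\begin{equation}
\label{eq:lift}
  1-\ip{a_i'}{a_j'}=\frac{1-D'}{1-D}\bigl(1-\ip{a_i}{a_j}\bigr)
  \ge\Bigl(1+\frac\kappa K\Bigr)\Bigl(1+\frac{h(\gamma)}{K(K-1)}\Bigr)
  \ge1+\frac\kappa K .
\end{equation}
With $\mu=\kappa/K$,
\[
  D'-\mu^2=\frac{\gamma-\kappa}K\,(1+\mu)>0,\qquad
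  1+2\mu+D'=(1+\mu)\Bigl(1+\frac\gamma K\Bigr).
\]
So Lemma~\ref{lem:step}(b) appends a vertex in $\R^{K+1}$ at inner product
$-\mu$ with all the others. The resulting level is
$(\gamma-\kappa)/(K+\gamma)=D_{K+1}$, which completes the induction.

Finally, $D'-D=(\kappa-h(\gamma))K^{-2}+O(K^{-3})$. Therefore
\[
  s_K^2=\bigl(\sqrt{D'}-\sqrt D\bigr)^2+\bigl(\sqrt{1-D'}-\sqrt{1-D}\bigr)^2
       =g(\gamma)^2K^{-3}+O(K^{-4}).
\]
Taking $\gamma=\gamma^\star$ proves (i). For $\gamma=1$, equality holds at $K=2$
and throughout \eqref{eq:lift}, so the rule is equiangular.

\emph{Step 2 (lower bound).} Take any rule that keeps ratio $\kappa$. Let $A'$
consist of the first $K$ vertices of $A_{K+1}$, and put
\[
  d_K=\sqrt K\,\delta(A_K),\qquad x=\sqrt K\,\delta(A').
\]
Every convex combination of the old vertices shifts by at most $s_K$. Hence
\begin{equation}
\label{eq:pot}
  \sqrt K\,s_K\ \ge\ x-d_K\ =\ (x-d_{K+1})+(d_{K+1}-d_K).
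\end{equation}
Bounding $\delta$ by the norm of the centroid gives $d_K\le1$ and
$x^2\le1-\kappa+\kappa/K\le1$. Apply Lemma~\ref{lem:step}(a) to $A'$ and the new
vertex, with $\mu=\kappa/K$. It shows first that $F_\mu(x^2/K)\ge0$, so $x>0$.
Thus $\gamma:=x^2+\kappa$ lies in $(\kappa,1+1/K]$. By the second form in
\eqref{eq:F}, it also shows that
\[
  d_{K+1}^2\le(K+1)\Bigl(\frac{x^2}K-\frac{\gamma^2}{K(K+3)}\Bigr)
  \le x^2-\frac{\kappa-h(\gamma)}K+\frac8{K^2}.
\]
Here we used $(K+1)/(K+3)\ge1-2/K$, $\gamma\le2$ and
$\gamma^2-x^2=\kappa-h(\gamma)$. Since $\kappa-h(\gamma)\ge\kappa-1/4>0$,
\[
  x-d_{K+1}\ \ge\ \frac{x^2-d_{K+1}^2}{2x}
  \ \ge\ \frac{g(\gamma)}K\Bigl(1-\frac8{(\kappa-1/4)K}\Bigr).
\]
By Step 0 and the smoothness of $g$ on $[1,2]$, we have
$g(\gamma)\ge\eta(\kappa)-O(1/K)$. Hence $x-d_{K+1}\ge\eta(\kappa)/K-O(K^{-2})$
whenever $K>8/(\kappa-1/4)$. Sum \eqref{eq:pot} over these $K<N$. The terms
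$d_{K+1}-d_K$ telescope to at least $-1$, which proves (ii).

\emph{Step 3 (equiangular rules).} If $A_{K+1}$ has common inner product
$-\nu$, then the centroids of $A'$ and $A_{K+1}$ witness their levels. So
$x^2=1-(K-1)\nu$ and $d_{K+1}^2=1-K\nu$. Since $\nu\ge\kappa/K$,
\[
  x-d_{K+1}=\frac\nu{x+d_{K+1}}\ge\frac{\kappa/K}{2\sqrt{1-\kappa+\kappa/K}}
  =\frac{g(1)}K-O(K^{-2}).
\]
Summing \eqref{eq:pot} gives the lower bound with constant $g(1)$. Step 1 with
$\gamma=1$ attains it, and Step 0 shows that $g(1)=\eta(\kappa)$ exactly when
$\kappa\ge2/3$. This proves (iii).
\end{proof}

\end{document}
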